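# Thompson Sampling for Users that React: Subpolynomial Regret in POMDPs with Smoothed Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender whose users have hidden, reactive preferences must learn a partially observable Markov decision process (POMDP). Thompson sampling is known to have logarithmic regret in such problems when the candidate models are finitely many and well separated. For general priors, the known bounds grow like $\sqrt K$ in the number $K$ of sessions. We show that this rate disappears when the rewards are slightly perturbed. A random number in $[0,\sigma]$ is added to the reward of each action at each of the $H$ steps of a session, and is then held fixed. For every prior on POMDPs of a given size, unmodified Thompson sampling has Bayesian regret $\sigma^{-1}\exp(O(\sqrt{\log K\log H}+\log^2H))$. No observability, mixing, identifiability or gap condition is needed. For restless hidden Markov bandits, a bound of the same form holds with quasi-polynomial dependence on the number of arms. The rate is nearly optimal in our framework: on a pair of POMDPs of size polylogarithmic in $K$, every algorithm has regret $\exp(\Omega(\sqrt{\log K}))$.

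## I. Introduction

A user's interest in an item changes when the item is recommended, and the recommender sees only noisy responses. Meshram, Gopalan and Manjunath [1] modeled each item as a two-state POMDP. For one item and a finite set of candidate parameters, they proved that Thompson sampling has logarithmic regret. They left open the case of several items, which is a restless hidden Markov bandit.

The broader question is whether Thompson sampling remains this fast for general POMDPs and general priors. There are three obstacles. First, a worst-case prior forces regret of order $\sqrt K$ even in a two-armed bandit. Second, assuming a gap between good and bad actions is of little use. A policy makes exponentially many decisions, so even with generic rewards the smallest gap can be exponentially small in the horizon. Third, near-ties may occur on exactly those rare histories about which the learner knows least.

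We study the question by smoothed analysis [2]. The dynamics and the prior are arbitrary. The rewards receive one small random perturbation, which can be thought of as a fixed price for showing each item in each slot. Our contributions are the following.

1. We prove that unmodified Thompson sampling has subpolynomial regret against the optimal history-dependent policy, under a general low-dimensionality condition (Theorem 1). We also prove a $K^{1/3}$ bound whose constant is polynomial in the horizon and the dimension.
2. We verify the condition for all finite POMDPs with time-invariant dynamics. We verify it with polynomial dimension for revealing POMDPs with positive probabilities, for restless bandits with such arms, and for the multi-item model of [1] (Theorem 2).
3. We prove a lower bound of $\exp(\Omega(\sqrt{\log K}))$ for all algorithms (Theorem 3). At polylogarithmic size, the two bounds differ by a factor $O(\sqrt{\log\log K})$ in the exponent.

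### A. Related Work

The closest work is by Tang et al. [3], who analyze the same algorithm in episodic POMDPs without perturbation. Their Bayesian regret bound is $\tilde O(\sqrt K)$. Its constant is exponential in $H$ in general, and polynomial for the weakly revealing POMDPs studied in [4].

For average-reward POMDPs, Jafarnia-Jahromi et al. [5] obtain logarithmic regret on a finite, separated parameter set. For continuous parameters, regret $\tilde O(T^{2/3})$ [6] and $\tilde O(\sqrt T)$ [7] is known under positivity and rank conditions. For restless bandits in which a play reveals the state and does not affect it, there are $\tilde O(\sqrt T)$ bounds [8], and near-logarithmic instance-dependent bounds under further conditions [9].

Fast rates are known for ordinary bandits with smooth priors [10] and for finite MDPs with gaps [11]. Smoothed analysis of contextual bandits [12] uses fresh noise in every round. Our perturbation is drawn only once, so it supplies no ongoing exploration. We know of no earlier subpolynomial bound for Thompson sampling in POMDPs that holds for all priors and avoids exponential dependence on the horizon.

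Several of our tools are borrowed. Lemma 2 is an isolation argument in the spirit of [13], [14]. Lemma 4 bounds a variant of the sequential extrapolation coefficient [15] by the bucket argument of [16]. We also use the exchangeability of posterior samples [17], a standard Hellinger martingale, and observable operators [18], [4]. The main new steps are Lemmas 3 and 6, their use in Appendix B, and the lower-bound construction.

Section II sets up the model, and Section III studies near-ties in the optimal policy. Section IV gives the algorithm and Section V the regret bounds. Section VI discusses what remains open. The theorems are proved in the appendix.

## II. Model Description and Preliminaries

There are $K\ge2$ sessions of $H\ge2$ steps each. At step $t$ the learner chooses one of $A\ge2$ actions $a_t$ and sees one of $O$ responses $o_t$. The history is $h_t=(a_1,o_1,\dots,a_{t-1},o_{t-1})$. A *path* $w=h_{H+1}$ is the history of a whole session.

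A *model* $\theta$ specifies probabilities $p_\theta(o\mid h,a)$, fixed arbitrarily on impossible histories. Let $P_\theta(h)$ be their product along $h$. For a set of paths, $P_\theta$ denotes the sum over the set, and likewise for other functions of paths. Every session starts afresh.

A *policy* $\pi$ assigns an action to every history. Its *tree* $T_\pi$ is the set of paths whose actions agree with $\pi$, so $P_\theta(T_\pi)=1$. We write $\mathbb E^\pi_\theta[\,\cdot\mid h]$ for expectation when the session continues from $h$ under $\pi$ and $\theta$. The squared Hellinger distance is $D(y,y')=\sum(\sqrt y-\sqrt{y'})^2$, and
$$D_\pi(\theta,\theta')=\sum_{w\in T_\pi}\Big(\sqrt{P_\theta(w)}-\sqrt{P_{\theta'}(w)}\Big)^2 .$$

The reward of a path is
$$r(w)+\sum_{t=1}^H\xi_{t,a_t},$$
where $r(w)\in[0,H]$ is an arbitrary known function, such as the number of clicks. The *prices* $\xi_{t,a}$ are independent and uniform on $[0,\sigma]$, with $0<\sigma\le1$. They are drawn once, before the first session, and are known to the learner.

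We consider four classes $\Theta$ of models.

* **Class 1: all POMDPs.** There are $S$ hidden states. The initial law and the time-invariant kernel $\Pr(o,s'\mid s,a)$ are arbitrary.
* **Class 2: revealing POMDPs.** At step $t$ the state moves by an $S\times S$ matrix $\mathsf P_t^{a_t}$ and then emits $o_t$ by an $S\times O$ matrix $Z_t$. All entries are at least $\eta$, and the $S$-th singular value of $Z_t$ is at least $\alpha$, where $\eta,\alpha\in(0,1]$.
* **Class 3: restless hidden Markov bandits** (cf. [19]). There are $A$ independent arms with $S$ states each. Only the played arm $i$ emits a response, by a matrix $Z_i$. Arm $i$ moves by $\mathsf P_i^1$ when played and by $\mathsf P_i^0$ otherwise. The matrices obey the bounds of Class 2, and initial probabilities are at least $\eta$.
* **Class 4: the multi-item model of [1].** Item $i$, after resting for $\tau$ steps, is clicked with probability $1-(1-\rho_i)(1-q_i)^\tau$, where $q_i,\rho_i\in[0,1]$.

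In each class all the parameters are unknown. Throughout, $C$ denotes an absolute constant that may change from line to line, and
$$L=4AH,\qquad \delta=1/K .$$

## III. Optimal Policy: Near-Ties

Fix a model $\theta$. For any real price vector $\xi$, backward induction gives optimal values $V_\theta(h)$ and $Q_\theta(h,a)$. It also gives a policy $\pi_\theta$ that is optimal from every history, with ties broken by a fixed rule. Let $V_\theta^\pi(h)$ be the value of a policy $\pi$.

The *margins* of a path are
$$g_t(w)=Q_\theta(h_t,a_t)-\max_{a\ne a_t}Q_\theta(h_t,a),\qquad m(w)=\Big|\min_t g_t(w)\Big| .$$
Thus $m(w)$ measures how close $w$ is to entering or leaving the optimal tree. Telescoping gives
$$V_\theta(h_s)-V^\pi_\theta(h_s)=\mathbb E_\theta^\pi\Big[\sum_{t\ge s}\max(-g_t,0)\Bigm| h_s\Big].\tag{1}$$

**Lemma 1.** *The margin $g_t(w)$ does not depend on the prices of steps before $t$. Raising $\xi_{t,a_t}$ by $s$ raises it by exactly $s$. Changing any one price by $s$ changes it by at most $|s|$.*

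*Proof.* Earlier prices contribute equally to all $Q_\theta(h_t,a)$, and $\xi_{t,a_t}$ contributes only to $Q_\theta(h_t,a_t)$. Raising one price by $s\ge 0$ raises every $Q$-value by an amount in $[0,s]$. ∎

A single near-tie is unlikely.

**Lemma 2.** *For $x>0$, $\ \mathbb E_\xi P_\theta(\{w\in T_{\pi_\theta}:m(w)\le x\})\le 4AHx/\sigma$.*

*Proof.* Fix $(t,a)$. Let $u$ be the probability under $\pi_\theta$ that $a\ne\pi_\theta(h_t)$ and $V_\theta(h_t)-Q_\theta(h_t,a)\le x$. Let $J(z)$ be the optimal session value as a function of $z=\xi_{t,a}$. It is convex, with slopes in $[0,1]$.

At price $z-2x$, use the policy that is optimal at $z$. At price $z+2x$, use the same policy but switch to $a$ on the event above. This gives
$$J(z+2x)+J(z-2x)-2J(z)\ge xu.$$
The integral of the left side over $z$ is at most $4x^2$, so $\mathbb E_\xi u\le4x/\sigma$. Now sum over $(t,a)$. ∎

We need a much smaller bound for many near-ties on one path. A direct union bound would lose a factor $A^H$, so we halve the number of ties repeatedly.

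**Lemma 3.** *For every integer $j\ge1$ there is an $\varepsilon$, independent of $\theta$, with*
$$\sigma L^{-5\log_2(2H)}K^{-8/j}\le\varepsilon\le\sigma,$$
*such that the set*
$$\mathcal X=\{w:\ \min_tg_t(w)\ge-\varepsilon,\ \text{ and } g_t(w)\le\varepsilon\text{ for more than }j\text{ steps}\}$$
*satisfies $\mathbb E_\xi P_\theta(\mathcal X)\le K^{-2}$.*

*Proof.* If $j\ge H$, take $\varepsilon=\sigma$. Otherwise round $j$ down to a power of two. Let $j_0$ be the least power of two that is at least $H$, and let $\varepsilon_0=\sigma$. Until $j_i=j$, put
$$j_{i+1}=j_i/2,\qquad \varepsilon_{i+1}=\varepsilon_iL^{-5}K^{-2/j_{i+1}}.$$
Define $\mathcal X_i$ using $(j_i,\varepsilon_i)$. Then $\mathcal X_0$ is empty.

Divide the cube of prices into equal subcubes of side $\rho\in[\varepsilon_i/(2L),\varepsilon_i/L]$, and condition on one of them. By Lemma 1, each margin varies by at most $\varepsilon_i/4$ within it.

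A path in $\mathcal X_{i+1}\setminus\mathcal X_i$ has margin above $\varepsilon_i$ at all but $j_i$ steps. It therefore departs at most $j_i$ times from the policy that is optimal at the center of the subcube. Listing the steps and actions of the departures covers all such paths by $L^{j_i}$ trees. These trees depend only on the subcube, and their total mass is at most $L^{j_i}$.

Fix a path and $j_{i+1}$ of its steps. The probability that all the corresponding margins lie in $[-\varepsilon_{i+1},\varepsilon_{i+1}]$ is at most $(2\varepsilon_{i+1}/\rho)^{j_{i+1}}$. To see this, integrate out $\xi_{t,a_t}$ for these steps in increasing order of $t$, using Lemma 1. There are at most $H^{j_{i+1}}$ choices of steps. Hence
$$\mathbb E_\xi P_\theta(\mathcal X_{i+1}\setminus\mathcal X_i)\le(L^4\varepsilon_{i+1}/\varepsilon_i)^{j_{i+1}}\le K^{-2}/L .$$
There are at most $\log_2(2H)\le L$ rounds. Also, $\sum_i2/j_{i+1}\le8/j$ for the original $j$. ∎

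## IV. Thompson Sampling Learning Algorithm

The true model $\theta^*$ is drawn from a prior on $\Theta$, independently of $\xi$. The prior is arbitrary. The algorithm is standard posterior sampling [20], [17], [3], with a session playing the role of an epoch in [1].

**Algorithm 1.** For $k=1,2,\dots$:

1. Draw $\theta_k$ from the current posterior.
2. Compute $\pi_k=\pi_{\theta_k}$.
3. Follow $\pi_k$ for one session.
4. Update the posterior with the observed path.

The algorithm has no tuning parameters and no forced exploration. It does not need to know $K$ or $\sigma$.

## V. Main Result – Regret Bound

The Bayesian regret is
$$R(K)=\mathbb E\sum_{k=1}^K\big(V_{\theta^*}(\varnothing)-V_{\theta^*}^{\pi_k}(\varnothing)\big),$$
where the expectation also covers the prices.

The following condition says that the discrepancy between two models along a path is governed by $d$ features. The basic case is $G(x)\propto x^2$, where the discrepancy is a quadratic form. The features may depend on the true model, and the algorithm never uses them. All objects are taken to be Borel in the models.

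**Assumption 1.** There are $d,\kappa\ge1$ and $B,N\ge2$ as follows. For each $\theta$ there are finitely many vectors $\phi_{w,i}$ in the unit ball of $\mathbb R^d$, and continuous nondecreasing functions $G_{w,i}:[0,\infty)\to[0,\infty)$. Each $G_{w,i}(x)/x^2$ is nonincreasing, and $\sum_{w,i}G_{w,i}(x)\le Bx$ on $[0,1]$. For each $\theta'$ there is a matrix $W$ with operator norm at most $1$. Put
$$f(w)=\sum_iG_{w,i}(|W\phi_{w,i}|),\qquad e(w)=\min\Big\{1,\sqrt{f(w)/P_\theta(w)}\Big\},$$
with $e(w)=1$ when $P_\theta(w)=0$. Then:

* **(a)** For every $\pi$, $\ D_\pi(\theta,\theta')\le f(T_\pi)\le\kappa D_\pi(\theta,\theta')$.
* **(b)** Let $h$ be a prefix of a path in $T_\pi$, with $P_\theta(h)>0$. The laws of the continuation from $h$ under $(\theta,\pi)$ and $(\theta',\pi)$ are within total variation $\kappa\,\mathbb E^\pi_\theta[e\mid h]$.
* **(c)** $\Theta$ can be partitioned into $N$ cells so that, under every policy, the path laws of models in one cell are within total variation $K^{-5}$.

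We summarize these constants by $\Psi=\kappa dH\log(BNK)$.

**Theorem 1 (Main result – Thompson sampling regret).** *Under Assumption 1, for every prior and every integer $j\ge1$, Algorithm 1 satisfies*
$$R(K)\le C\,\frac{\Psi^8}{\sigma}\,L^{2j+5\log_2(2H)}\,K^{8/j}.\tag{2}$$
*Taking $j=\lceil2\sqrt{\log K/\log L}\,\rceil$ gives*
$$R(K)\le C\,\frac{\Psi^8}{\sigma}\,L^{2+5\log_2(2H)}\exp\big(8\sqrt{\log K\log L}\big).$$
*Moreover,*
$$R(K)\le C\,\Psi^3\,(AK/\sigma)^{1/3}.\tag{3}$$

*Discussion.* A model error of size $e$ matters only near a tie of size about $e$. If near-ties were independent of the errors, regret would be quadratic in the error. The difficulty is that the prices determine both the near-ties and the data.

We handle this by moving the prices along a line on which a given family of paths can only enter the optimal tree. The information carried by those paths then grows monotonically, so it can rarely increase by a large factor. Paths with at most $j$ near-ties require about $L^j$ such directions. Lemma 3 removes all other paths, at a cost of $K^{O(1/j)}$. Balancing the two costs gives the exponent $\sqrt{\log K}$.

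**Theorem 2.** *Assumption 1 holds for Classes 1–4, with*

* *$\Psi\le H^{O(S^2AO)}\log K$ for Class 1;*
* *$\Psi\le\mathrm{poly}(S,A,O,H,1/\alpha,1/\eta)\log K$ for Classes 2 and 3;*
* *$\Psi\le\mathrm{poly}(A,H)\log K$ for Class 4.*

*Discussion.* For POMDPs of any fixed size, the regret is therefore $K^{o(1)}$ whenever $\log H=o(\sqrt{\log K})$ and $\sigma\ge K^{-o(1)}$. Bounds exponential in $H$ are already vacuous when $H$ is a large multiple of $\log K$. In Class 3 the joint state space has $S^A$ elements, yet (2) is quasi-polynomial in $A$ and $H$, and (3) is polynomial. The benchmark is the optimal policy itself, and no indexability is needed.

**Remark.** There is also a learner that meets the bounds of Theorem 1 for *every* $\theta^*\in\Theta$, in expectation over the prices. Take one representative from each cell in (c). The vectors of expected regrets that randomized learners achieve on these representatives form a convex set. Theorem 1 and the minimax theorem give a learner within $1$ of the bound on all of them. Passing from a representative to its cell changes the regret by at most $H$.

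The next result shows that a bound polynomial in the size and polylogarithmic in $K$ is impossible.

**Theorem 3.** *There is $c>0$ such that for all large $K$ there are two POMDPs with $A=O=2$ and with $S$, $H$, $1/\sigma$ and $\Psi$ all at most $(\log K)^C$, with the following property. Under the uniform prior on the pair, for every price vector in $[0,\sigma]^{H\times A}$, every learner has regret at least $\exp(c\sqrt{\log K})$.*

*Discussion.* For classes of this size, Theorem 1 gives $\exp(O(\sqrt{\log K\log\log K}))$. The optimal smoothed regret over such classes is thus $\exp((\log K)^{1/2+o(1)})$, and Thompson sampling attains it.

## VI. Discussion and Directions

The results concern the perturbed rewards and do not improve the worst case for unperturbed ones. They use sessions that restart, exact planning and exact posterior sampling. We make no claim about computation time.

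Three quantitative questions remain. We do not know whether the factor $L^{O(\log H)}$ in (2) can be made polynomial, or whether the factor $\sqrt{\log L}$ in the exponent is needed. Also, our polynomial dimension bound for revealing POMDPs uses positivity, which the $\sqrt K$ bound of [3] does not need.

## Appendix

### A. Preliminary Results Towards Proving Theorem 1

**Lemma 4.** *Fix $\theta$. Let $S_1,\dots,S_n$ be sets of paths, with $n\le K$. Let $f_1,\dots,f_n$ be the functions of Assumption 1 for any $n$ choices of $\theta'$. Then*
$$\sum_{k=1}^n\frac{f_k(S_k)}{\delta+\sum_{l\le k}f_k(S_l)}\le d_*:=Cd^2\log^3(BK).$$

*Proof.* We first replace each $G_{w,i}$ by equal atoms. Let $\lambda_0=1/(BK^2)$. Choose $u>0$ so that $u$ times the number of pairs $(w,i)$ is at most $K^{-2}$. Whenever $G_{w,i}$ first reaches a positive multiple of $u$ at a point $\lambda\in[\lambda_0,1]$, attach the *atom* $z=\phi_{w,i}/\lambda$ to $w$. For any set $S$, any $\theta'$ and any $c\ge1$,
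$$f(S)\le u\,\#\{\text{atoms of }S:|Wz|\ge1\}+2K^{-2},\tag{4}$$
$$u\,\#\{\text{atoms of }S:|Wz|\ge1/c\}\le c^2f(S).\tag{5}$$
The second bound uses $G(cx)\le c^2G(x)$. The terms $2K^{-2}$ contribute at most $2$ to the sum in the lemma.

Process the atoms of $S_1,S_2,\dots$ in order, skipping those with $|z|<1$, which are never counted in (4). There are at most $KB/u$ atoms. Maintain a sequence of buckets, each with the matrix $\Sigma=\frac12I+\sum z'z'^{\top}$ summed over its contents. Put each atom $z$ in the first bucket for which $z^\top\Sigma^{-1}z\ge1$.

Each insertion at least doubles $\det\Sigma$. A bucket with $s$ atoms thus satisfies $2^s\le(1+2s/(d\lambda_0^2))^d$, so $s\le s_0:=Cd\log(BK)$.

Suppose that an atom $z$ of $S_k$ has $|W_kz|\ge1$ and lands in bucket $b$. Each earlier bucket had $zz^\top\preceq\Sigma$ at that moment, so $1\le\frac12+\sum|W_kz'|^2$. That bucket therefore held an atom with $|W_kz'|^2\ge1/(2s_0)$. Counting $z$ as well, (5) gives $\sum_{l\le k}f_k(S_l)\ge bu/(2s_0)$. By (4), the sum in the lemma is at most
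$$2+\sum_{b\le KB/u}\frac{s_0u}{\delta+bu/(2s_0)}\le2+2s_0^2\log(1+BK^2).\qquad∎$$

**Lemma 5.** *With probability at least $1-4K^{-3}$,*
$$\sum_{k\le K}D_{\pi_k}(\theta^*,\theta_k)\le\Gamma:=C\kappa d_*\log(NK).$$

*Proof.* Condition on $\xi$ and fix $k$. Let $\mathcal D$ consist of the policies and paths of the first $k-1$ sessions. Choose a representative of each cell in (c), and let $U,U'$ be the representatives of $\theta^*,\theta_k$. Let $\nu$ be the law of $U$. Let $\mathcal L_u(\mathcal D)$ be the probability of $\mathcal D$ when the same learner faces model $u$.

The law of $(U,\mathcal D)$ is within total variation $K^{-4}$ of $\nu(u)\mathcal L_u(\mathcal D)$. Drawing a second copy of $U$ from its conditional law given $\mathcal D$ at most triples this distance. So $(U,U',\mathcal D)$ is within $3K^{-4}$ of the law
$$\frac{\nu(u)\mathcal L_u\,\nu(u')\mathcal L_{u'}}{\sum_v\nu(v)\mathcal L_v}\le\sqrt{\nu(u)\nu(u')\mathcal L_u\mathcal L_{u'}}.$$

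Put $Y=\sum_{l<k}D_{\pi_l}(u,u')$. Since $\sum_{w\in T_\pi}\sqrt{P_uP_{u'}}=1-D_\pi/2$, summing out one session at a time gives $\sum_{\mathcal D}\sqrt{\mathcal L_u\mathcal L_{u'}}\exp(Y/2)\le1$. Under the displayed law, therefore, $\mathbb E\exp(Y/2)\le(\sum_u\sqrt{\nu(u)})^2\le N$. Under the true law, $Y\le2\log(NK^4)$ except with probability $4K^{-4}$.

Now use the triangle inequality for $\sqrt{D_\pi}$ and a union bound over $k$. With the stated probability,
$$\sum_{l\le k}D_{\pi_l}(\theta^*,\theta_k)\le C\log(NK)\quad\text{for all }k\le K .$$
Apply Lemma 4 with $\theta=\theta^*$ and $S_k=T_{\pi_k}$. By (a), the numerators are at least $D_{\pi_k}(\theta^*,\theta_k)$ and the denominators are at most $C\kappa\log(NK)$. ∎

The next lemma is the core of the proof. It says that, for typical prices, no competing model can concentrate its errors on the near-ties. Define
$$M(\theta,\xi)=\max\Bigg\{1,\ \sup_{\theta',\pi'}\frac{\sum_{w\in T}P_\theta(w)e(w)^2/(m(w)+\delta)}{\delta+f(T)}\Bigg\},\qquad T=T_{\pi_\theta}\cup T_{\pi'} .$$
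Since $P_\theta e^2\le f$, we have $M\le K$.

**Lemma 6.** *With $j$ and $\varepsilon$ as in Lemma 3, for every $\theta$,*
$$\mathbb E_\xi M(\theta,\xi)\le CL^{2j}d_*\,\frac{\log K}{\varepsilon}.$$

*Proof.* Let $U_x=\{w\notin\mathcal X:m(w)\le x\}$ and
$$F_x(\xi)=\sup_{\theta',\pi'}\frac{f(T\cap U_x)}{\delta+f(T)}\le1 .$$
Let $x$ range over $\delta,2\delta,4\delta,\dots$, up to the first value that is at least $1$. Separate the paths with $m>1$, the paths in $\mathcal X$, and the rest. This gives
$$M\le2+K^2P_\theta(\mathcal X)+\sum_x2F_x/x .$$
By Lemma 3, it suffices to show that
$$\mathbb E_\xi F_x\le16L^{2j}d_*\,x/\varepsilon.\tag{6}$$
Put $\tau=\varepsilon/2^{j+2}$. If $x>\tau/2$, the right side of (6) exceeds $1$. So assume $x\le\tau/2$.

*Patterns.* A path in $U_x$ has between $1$ and $j$ steps with $g_t\le\varepsilon$. Call the list of these steps and their actions its *pattern*. There are at most $(AH+1)^j$ patterns. Fix one, with steps $t_1<\dots<t_n$ and actions $b_1,\dots,b_n$. Define $U$ and $F$ like $U_x$ and $F_x$, keeping only the paths with this pattern.

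*A monotone direction.* Let $v$ have entry $2^{n-i}$ at $(t_i,b_i)$ and zeros elsewhere. Consider the prices $\xi+sv$ for any fixed $\xi$. Take a path that plays $b_i$ at step $t_i$ for all $i$. By Lemma 1, its margin $g_{t_i}$ increases in $s$ at rate at least
$$2^{n-i}-\sum_{l>i}2^{n-l}=1 .$$
Every margin changes at rate at most $2^j$.

Among these paths, keep those whose margins at all other steps are positive throughout $s\in[-\tau,2\tau]$. Let $S(s)$ be the set of kept paths whose margins are all positive at $\xi+sv$. Then $S(s)$ increases with $s$ on this interval, and it lies in the optimal tree for $\xi+sv$.

Let $s\in[0,\tau]$ and $w\in U(\xi+sv)$. Its other margins exceed $\varepsilon$, and they move by at most $2\tau2^j=\varepsilon/2$, so $w$ is kept. Its least margin lies in $[-x,x]$. Hence
$$U(\xi+sv)\subseteq S(s+2x)\setminus S(s-2x).$$
The set $S(s-2x)$ lies in $T$ and is disjoint from $U$. Since $y/(c+y)$ increases in $y$,
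$$F(\xi+sv)\le\sup_{\theta'}\frac{f\big(S(s+2x)\setminus S(s-2x)\big)}{\delta+f\big(S(s+2x)\big)} .$$

*Averaging.* A grid of spacing $4x$ in $[0,\tau]$ has at most $K$ points. Apply Lemma 4 to the successive increments of $S$ along the grid. It shows that the sum of $F(\xi+sv)$ over the grid is at most $d_*$. Integrating over the offset of the grid gives
$$\frac1\tau\int_0^\tau F(\xi+sv)\,ds\le\frac{4xd_*}{\tau}\quad\text{for every }\xi .$$

Integrate this over the box in which the $n$ moved prices range over $[-\sigma,\sigma]$ and the others over $[0,\sigma]$. For each $s\in[0,\tau]$, the translate of this box by $sv$ contains the cube of prices. So $\mathbb E_\xi F\le2^j\cdot4xd_*/\tau$. Summing over the patterns proves (6). ∎

### B. Proof of Theorem 1

Fix $\xi$ and two models $\theta,\theta'$. Write $\pi=\pi_\theta$ and $\pi'=\pi_{\theta'}$. Let $\mathcal H$ be the set of histories that are consistent with both policies and at which the policies choose different actions. No member of $\mathcal H$ extends another. For $h\in\mathcal H$, put
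$$\ell(h)=V_\theta(h)-V_\theta^{\pi'}(h),\qquad\ell'(h)=V_{\theta'}(h)-V_{\theta'}^{\pi}(h).$$
Both lie in $[0,2H]$. The regret of $\pi'$ in model $\theta$ is $\Delta=\sum_{h\in\mathcal H}P_\theta(h)\ell(h)$.

We have $\ell+\ell'=(V_\theta^\pi-V_{\theta'}^\pi)+(V_{\theta'}^{\pi'}-V_\theta^{\pi'})$. When $P_\theta(h)>0$, condition (b) therefore gives
$$\ell(h)+\ell'(h)\le2H\kappa\big(\mathbb E_\theta^\pi[e\mid h]+\mathbb E_\theta^{\pi'}[e\mid h]\big).\tag{7}$$

*Proof of (2).* A path of $T_\pi$ through $h$ has no negative margin. It thus satisfies $m(w)\le V_\theta(h)-Q_\theta(h,\pi'(h))\le\ell(h)$.

A path of $T_{\pi'}$ through $h$ has a nonpositive margin at $h$ and no negative margin before $h$. So (1) gives $\mathbb E^{\pi'}_\theta[m\mid h]\le\ell(h)$.

Substitute the inequality
$$2H\kappa e\le\frac{m+\delta}4+\frac{4H^2\kappa^2e^2}{m+\delta}$$
into (7). The terms $(m+\delta)/4$ contribute at most $(\ell(h)+\delta)/2$, and we move $\ell(h)/2$ to the left. Sum over $h$, and use the definition of $M$ and condition (a). Abbreviating $D_\pi=D_\pi(\theta,\theta')$, we get
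$$\sum_{h\in\mathcal H}P_\theta(h)\big(\ell(h)+\ell'(h)\big)\le9H^2\kappa^3M(\theta,\xi)\,(\delta+D_\pi+D_{\pi'}).$$

The same bound holds with the two models exchanged. Moreover,
$$P_\theta(h)\le2P_{\theta'}(h)+2\big(\sqrt{P_\theta(h)}-\sqrt{P_{\theta'}(h)}\big)^2,$$
and by data processing the squares sum over $\mathcal H$ to at most $D_\pi$. Hence
$$\begin{aligned}\Delta&\le CH^2\kappa^3\min\{M(\theta,\xi),M(\theta',\xi)\}\,(\delta+D_\pi+D_{\pi'})\\&\le CH^2\kappa^3\big[M(\theta,\xi)(\delta+D_{\pi'})+M(\theta',\xi)(\delta+D_\pi)\big].\end{aligned}$$

Take $(\theta,\theta')=(\theta^*,\theta_k)$. Given $\xi$ and the earlier sessions, this pair is exchangeable, so the two terms have equal expectations. Thus
$$R(K)\le CH^2\kappa^3\,\mathbb E\Big[M(\theta^*,\xi)\Big(1+\sum_kD_{\pi_k}(\theta^*,\theta_k)\Big)\Big].$$

Since $M\le K$ and $D_\pi\le2$, the exceptional event of Lemma 5 contributes $O(1)$ to this expectation. The prices are independent of $\theta^*$, so Lemma 6 gives
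$$R(K)\le CH^2\kappa^3\,\Gamma\,L^{2j}d_*\frac{\log K}{\varepsilon}.$$
Substituting $\Gamma$, $d_*$ and the bound on $\varepsilon$ proves (2).

*Proof of (3).* Split $\mathcal H$ according to whether $\ell(h)\le x$. On the first part, every path of $T_\pi$ through $h$ has $m\le x$. On the second part, use $\ell\le\ell^2/x$, (7), Jensen's inequality and (a). This gives
$$\Delta\le x\,P_\theta(\{w\in T_\pi:m(w)\le x\})+8H^2\kappa^3(D_\pi+D_{\pi'})/x .$$
By Lemma 2, exchangeability and Lemma 5,
$$R(K)\le4AHKx^2/\sigma+CH^2\kappa^3\Gamma/x .$$
Optimizing over $x$ proves (3). ∎

### C. Proof of Theorem 2

For (c), suppose that a class has $n$ parameters in $[0,1]$. In each of our classes, a step-by-step coupling shows that changing every parameter by at most $u$ changes the path law by $O(nH^2u)$ in total variation. So $\log N=O(n\log(nHK))$. It remains to verify (a) and (b).

**Class 1.** Here $n=S+S^2AO$. Each $P_\theta(h)$ is a polynomial of degree at most $H+1$ in the parameters. Its coefficients are nonnegative and sum to at most $S^{H+1}$. Take $d=(H+2)^n$, which bounds the number of monomials. Then
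$$x_h:=|P_{\theta'}(h)-P_\theta(h)|=b\,|W\phi_h|,\qquad b=S^{H+1}\sqrt d ,$$
where $\phi_h$ is the rescaled coefficient vector and $W$ is the rescaled difference of the two monomial vectors. Define
$$f(w)=\frac{2x_w^2}{P_\theta(w)+x_w}+P_\theta(w)\sum_{t=2}^{H+1}\min\Big\{1,\frac{2x_{h_t}}{P_\theta(h_t)}\Big\}^2 .$$
If $P_\theta(w)=0$, this is read as $2x_w$. Each term is a nondecreasing function of its $x_h$, has a nonincreasing ratio to $x_h^2$, and is at most $2x_h$. So we may take $B=2(H+1)(AO)^Hb$.

For $P,P'\ge0$ and $x=|P-P'|$,
$$\tfrac12(\sqrt P-\sqrt{P'})^2\le\frac{x^2}{P+x}\le4(\sqrt P-\sqrt{P'})^2,\qquad P\min\{1,2x/P\}^2\le\frac{6x^2}{P+x}.$$
Together with data processing for the prefixes, these give (a) with $\kappa=32H$.

For (b), put $\lambda=P_{\theta'}/P_\theta$ and $y(w)=\max_t|\lambda(h_t)-1|$. Then $e\ge\min\{1,2y\}$. If $\lambda(h)=0$, then $e=1$ on every continuation and there is nothing to prove. Otherwise the total variation equals $\mathbb E_\theta^\pi[(1-\lambda(w)/\lambda(h))_+\mid h]$, and the integrand is at most $\min\{1,2y\}$.

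**A criterion for the other classes.** Along a path, let $y_t=p_\theta(\cdot\mid h_t,a_t)$ and $y_t'=p_{\theta'}(\cdot\mid h_t,a_t)$. Put $\Lambda(w)=\sum_tD(y_t,y_t')$. Suppose that for some $b\ge1$,
$$\Lambda(w)\le|W\phi(w)|^2\le b\,\Lambda(w),\qquad|\phi(w)|\le b,\qquad\|W\|\le b,\tag{8}$$
where $\phi$ does not depend on $\theta'$. We claim that $f(w)=HP_\theta(w)|W\phi(w)|^2$ satisfies (a) and (b). After rescaling $\phi$ and $W$, the constants are $\kappa=4H^2b$ and $B=Hb^4A^H$.

Replace $\theta$ by $\theta'$ one step at a time, starting from the last step. The triangle inequality gives $D_\pi\le H\,\mathbb E_\theta^\pi\Lambda$. In the other direction, the triangle inequality and data processing for $h_t$ and $h_{t+1}$ give $\mathbb E_\theta^\pi D(y_t,y_t')\le4D_\pi$. This proves (a).

The total variation in (b) is at most the expected sum of the one-step total variations. Each of these is at most $\min\{1,\sqrt\Lambda\}\le e$, which proves (b).

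**Class 4.** The distribution $y_t$ depends only on the item and its resting time. Let $\phi(w)$ list the indicators of these pairs at each step, and let $W$ be diagonal. Then (8) holds with $|W\phi|^2=\Lambda$ and $d\le AH^2$.

**Class 2.** Let $Z_t^+$ be a right inverse of $Z_t$ with norm at most $1/\alpha$. Along the path, define
$$\mathsf B_t=Z_t^+\,\mathrm{diag}(Z_t(\cdot,o_t))\,\mathsf P_{t+1}^{a_{t+1}}Z_{t+1},$$
so that $y_t\mathsf B_t=y_t(o_t)\,y_{t+1}$. Primes denote the same objects for $\theta'$. Put
$$u_0=y_1'-y_1,\qquad u_t=y_t(\mathsf B_t'-\mathsf B_t)\quad(1\le t<H).$$

Let $\phi(w)$ list the indicator of $a_1$ and, for each $t$, the vector $y_t$ placed in a block indexed by $(o_t,a_{t+1})$. Then $(u_t)_t$ is a linear function of $\phi(w)$, and $d\le HAO^2$. Also, $D(y_t,y_t')$ lies between $|y_t-y_t'|^2/4$ and $|y_t-y_t'|^2/(4\eta)$. So (8) follows once we show that $(u_t)_t$ and $(y_t'-y_t)_t$ have the same norm up to polynomial factors.

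One direction follows from the identity
$$u_t=(y_t-y_t')\mathsf B_t'+y_t'(o_t)\,y_{t+1}'-y_t(o_t)\,y_{t+1}.$$

For the other, let $p_t=P_\theta(h_t)$ and $p_0=p_0'=1$. Telescoping gives
$$p_t'y_t'-p_ty_t=\sum_{s<t}p_s\,u_s\mathsf B_{s+1}'\cdots\mathsf B_{t-1}' .$$
A nonempty product here equals $(Z'_{s+1})^+$ times a nonnegative matrix. That matrix maps the predicted state law at step $s+1$ under $\theta'$ to a vector of mass $p_t'/p_{s+1}'$. The entries of this law are at least $\eta$, and $p_{s+1}'\ge\eta p_s'$. Therefore
$$\Big|y_t'-\frac{p_t}{p_t'}\,y_t\Big|_1\le\frac1{\alpha\eta^2}\sum_{s<t}\frac{p_s}{p_s'}\,|u_s|_1 .$$
Summing coordinates shows that the right side also bounds $|1-p_t/p_t'|$.

Let $E=(\alpha\eta^2)^{-1}\sum_s|u_s|_1$. If $E\le1/2$, induction gives $p_t/p_t'\le2$, and hence $|y_t'-y_t|_1\le4E$. If $E>1/2$, that bound is trivial. This proves (8).

**Class 3.** Observe arm $i$ only at the times when it is played. It is then a model of Class 2 whose action is the resting time $\tau$, with transition matrix $\mathsf P_i^1(\mathsf P_i^0)^\tau$ between plays. Its state law at the first play also has entries at least $\eta$. By independence, the predictions for an arm depend only on its own plays and responses. The proof of (8) was path by path, so it applies to each arm. Concatenating the features gives $d\le AH^2O^2$. ∎

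### D. Proof of Theorem 3

We build two models that differ only in the reward of one action. Whatever the prices, that action is worth trying only on rare histories where it is exponentially close to a tie.

**The models.** Let $n$ be large, $\lambda_t=(3/2)^t$ and $x=1/\lambda_n$. Each session has a fresh context $c$. The numbers $c_1,\dots,c_{n-1}$ are independent and uniform on $[-11n,11n]$, and $c_n$ is defined by
$$\sum_{t\le n}\lambda_tc_t=-4n .$$

The first $b=O(n^2)$ responses are fair bits, namely the leading binary digits of $c_1,\dots,c_{n-1}$ after rescaling to $[0,1]$. They determine approximations $\hat c_t$ with $|\hat c_t-c_t|\le x/100$ for all $t\le n$. Each $\hat c_t$ is affine in the bits, with coefficients $O(n)$. Actions during these steps affect only the prices earned.

Next come $n$ decision steps, which we number $1,\dots,n$. The session starts them in *main* mode. At step $t$ in main mode:

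* Action $0$ leads to *exit* mode, in which all later decisions are required to be $1$.
* Action $1$ incurs a charge $\hat c_t$. If $t<n$, an observed coin then keeps the session in main mode with probability $3/4$. Otherwise the session enters *side* mode, in which all later decisions are required to be $0$.

Playing $1$ at step $n$ in main mode is called a *probe*. A last step produces a click, which is the reward $r(w)$. In model $\theta_\pm$, its probability is
$$\tfrac12-\sigma\cdot(\text{total charge})-\tfrac14\mathbf 1\{\text{a requirement was violated}\}\pm\sigma x\,\mathbf 1\{\text{probe}\}.$$

These are POMDPs with $\mathrm{poly}(n)$ states. The state holds a clock, the mode, the number of charges and a violation flag. It also holds a hidden uniform index in $\{1,\dots,b\}$ and the context bit with that index. This bit gives an unbiased estimate of the total charge, of size $O(n^4)$, and the POMDP uses the estimate in place of the charge. No earlier response depends on the index, so the conditional click probability is as displayed.

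Take $\sigma$ to be a small constant times $n^{-4}$. Then all click probabilities lie in $[1/8,3/4]$, and a first violation is never optimal. Any pair of models satisfies (8) with $d=1$, $\phi=\sqrt\Lambda$ and $W\in\{0,1\}$. Hence $\Psi\le\mathrm{poly}(n)\log K$.

**The margins.** Fix the prices. Put $\zeta_t=(\xi_{t,1}-\xi_{t,0})/\sigma\in[-1,1]$ and $X_t=\sum_{t<s\le n}\zeta_s$. Define
$$u_t=X_{t-1}-2X_t+\tfrac34X_{t+1}.$$
Let $\sigma\Delta_t^\pm$ be the advantage of action $1$ over action $0$ at main step $t$. In units of $\sigma$ and up to a common baseline, exiting at $t$ is worth $X_t$ and side mode is worth $0$. Hence
$$\Delta_n^\pm=u_n-\hat c_n\pm x,\qquad\Delta_t^\pm=u_t-\hat c_t+\tfrac34\max(\Delta_{t+1}^\pm,0).$$

Define the linear version $\gamma_t=u_t-c_t+\frac34\gamma_{t+1}$, with $\gamma_{n+1}=0$. Put $\mu_1=\lambda_1$ and $\mu_t=\lambda_t/2$ for $t\ge2$. Since $\lambda_{t+1}-2\lambda_t+\frac34\lambda_{t-1}=0$,
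$$\sum_t\mu_t\gamma_t=\sum_t\lambda_t(u_t-c_t)=\tfrac32X_0-\tfrac34X_1+4n=:Y\in[n,7n].\tag{9}$$

Call a context *cheap* if $\Delta_t^+\ge-x$ for all $t$. Backward induction then gives $|\Delta_t^+-\gamma_t|\le4x$, so $\gamma_t\ge-5x$ for all $t$.

Call a context *critical* if $\gamma_t\ge2x$ for $t<n$ and $0\le\gamma_n\le x/2$. Backward induction always gives $\Delta_t^\pm\ge\gamma_t-1.01x$. In a critical context, therefore,
$$\Delta_t^+\ge0.99x\ \text{ for all }t\le n,\qquad\Delta_n^-\le-0.49x,\tag{10}$$
where the bounds at $t=n$ come directly from the formula for $\Delta_n^\pm$.

**Cheap contexts are often critical.** Put $z_t=\mu_t\gamma_t$. The map from $(c_t)_{t<n}$ to $(z_t)_{t<n}$ is an affine bijection with coefficients $2^{O(n)}$. By (9), every point that satisfies the critical inequalities has $0\le\gamma_t\le7n$. Since $|u_t|\le4n$, it has $|c_t|\le11n$ and so lies in the support of the context.

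We have $x\sum_t\mu_t\le3$ and $x\mu_n/2=1/4$. By (9), the cheap contexts lie in a simplex of $z$-volume at most $(Y+15)^{n-1}/(n-1)!$. The critical contexts have $z$-volume
$$\frac{Y_0^{\,n-1}-(Y_0-1/4)^{n-1}}{(n-1)!}\qquad\text{for some }Y_0\in[Y-6,Y].$$
Since $n\le Y\le7n$, the first volume is at most a constant times the second. Thus the probability $q$ of a critical context satisfies
$$\Pr(\text{cheap})\le Cq,\qquad q\ge2^{-O(n^2)} .$$

**The regret.** Let $p=(3/4)^{n-1}$ and $K_0=\lfloor c_0/(qp\sigma^2x^2)\rfloor$, where $c_0$ is a small constant. Then $1\le K_0\le2^{O(n^2)}$, uniformly in the prices. Let $R_\pm$ be a learner's regret over the first $K_0$ sessions under $\theta_\pm$.

A session that probes in a context that is not cheap contains a decision with gap at least $\sigma x$ under $\theta_+$. By (1), the expected number of probes under $\theta_+$ is at most
$$CK_0qp+R_+/(\sigma x).$$
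Each probe contributes at most $C\sigma^2x^2$ to the Kullback–Leibler divergence between the two runs, and nothing else contributes.

Suppose that $R_+\le c_0/(\sigma x)$. For small $c_0$, Pinsker's inequality then puts the two runs, including the learner's random seed, within total variation $1/2$.

Given the seed, the earlier sessions and the current context, the learner has a fixed plan for main mode. Call the plan *bold* if it plays $1$ at all $n$ steps. The context is independent of the past. So for each session and each context,
$$\Pr\nolimits_+(\text{not bold})+\Pr\nolimits_-(\text{bold})\ge1/2 .$$
In a critical context, (1) and (10) show that either mistake costs at least $0.49\,p\sigma x$. Hence $R_++R_-\ge0.24\,K_0qp\sigma x$.

Whether or not $R_+\le c_0/(\sigma x)$, we conclude that
$$R_++R_-=\Omega\big(1/(\sigma x)\big)=\Omega\big((3/2)^n\big).$$
Finally, take $n$ to be a sufficiently small constant times $\sqrt{\log K}$, so that $K_0\le K$. Regret is nondecreasing in the number of sessions, and the theorem follows. ∎
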